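# Existence of multiply robust estimators for any number of nuisance functions: Necessity of algebraicity and application to causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning usually requires every nuisance function to be learned faster than $n^{-1/4}$. A multiply robust estimator allows any one of them to be learned slowly if the others compensate. Such estimators have been found case by case, often by adding nuisance functions or changing their parametrization. This paper solves the local existence problem for averages of an analytic function of finitely many conditional means. We allow any number of variation independent nuisance functions, any parametrization and any estimator. We prove that a multiply robust estimator exists if and only if one exists for an algebraic parametrization of bounded complexity. Hence the averaged function must be algebraic, its degree is bounded in terms of the dimension, and the least number of nuisance functions is computable. Every finite value of this number occurs. As applications, conditional mutual information and the average log odds ratio have no multiply robust estimator, and the mediation functional with a binary mediator needs exactly three nuisance functions.

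## 1 Introduction

Many targets in causal inference and machine learning depend on unknown regression functions, called nuisance functions. Debiased machine learning fits them by a black-box method and then removes the first-order bias (Chernozhukov et al., 2018). The remaining bias is quadratic in the nuisance errors, which explains the usual requirement that each error be $o(n^{-1/4})$.

For some targets, the bias contains only products of errors of *different* nuisance functions. No single function then has to be learned quickly. This is called double robustness when there are two nuisance functions, and multiple robustness in general. Examples with three or more arise in mediation analysis (Tchetgen Tchetgen and Shpitser, 2012), factorized likelihood models (Molina et al., 2017) and instrumental variable models (Wang and Tchetgen Tchetgen, 2018).

The question of which targets admit such estimators goes back to Robins and Rotnitzky (2001). Rotnitzky et al. (2021, Section 5) characterized one doubly robust class and left the general characterization open. The difficulty is that the nuisance functions are not given. Robustness can fail in one parametrization and hold in another, and it can fail for every pair of nuisance functions and hold for a triple. A negative answer must therefore exclude every parametrization with every number of blocks. To our knowledge, no existing criterion does this.

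This paper gives such a criterion for averages of an analytic function of finitely many conditional means. The main step replaces an arbitrary measurable parametrization by an algebraic one without losing robustness. It follows that the averaged function is algebraic and that local existence is decidable. When the answer is negative, every parametrization contains a nuisance function for which the $n^{-1/4}$ rate is necessary, even if all the others are learned at nearly parametric rates.

We then apply the theory to causal inference. It rules out multiple robustness for several targets built from logarithms and exponentials, and for estimating equations in the partially linear probit model. It also shows that the known triple robustness in mediation analysis cannot be improved for a binary mediator.

## 2 Statistical model with $K$ nuisance functions

We observe $n$ independent copies of $(X,Y)$. The covariate $X$ is uniform on $[0,1]$. Since no smoothness in $X$ is used, it stands for any atomless Euclidean covariate. The vector $Y$ takes values in a bounded Borel set $\mathcal Y\subset\mathbb R^d$. The target is

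$$\theta(P)=\mathbb E_P\,F(m_P(X)),\qquad m_P(x)=\mathbb E_P[Y\mid X=x].\tag{1}$$

Two assumptions are in force throughout.

- **(A1)** $F$ is real analytic on a connected open set $U\subset\mathbb R^d$.
- **(A2)** There are $d+1$ laws on $\mathcal Y$ whose means are the vertices of a simplex containing $U$.

Mixing these laws gives, for each $m\in U$, a law $\Pi_m$ that has mean $m$ and depends affinely on $m$. Assumption (A2) holds near every interior point of the convex hull of $\mathcal Y$. It also holds when $Y$ lists the indicators of all but one value of a discrete vector. In that case $m_P(x)$ is the whole conditional law of the vector.

A **chart with $K$ blocks** is a bi-Lipschitz map $\mu$ from a bounded open box

$$E=E_1\times\dots\times E_K\subset\mathbb R^d$$

onto an open set $V$ with compact closure in $U$. A block may contain any number of coordinates, including none. The model consists of the laws $P$ for which $m_P$ takes values in $V$. The nuisance functions are the blocks $\eta_1,\dots,\eta_K$ of $\mu^{-1}\circ m_P$. Coordinates that an analyst does not wish to model can be attached to any block and ignored.

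An estimator receives the sample and a measurable pilot estimate $\hat\eta:[0,1]\to E$. We regard the pilot as fixed, as under sample splitting, and write $\epsilon_j=\|\hat\eta_j-\eta_j\|_{L^2}$.

The product form of $E$ expresses variation independence. Without it, the existence problem is vacuous. Indeed, for two estimates $a,b$ of the same mean in a convex set $U$, the function

$$F(a)+\int_0^1\nabla F(a+s(b-a))^\top(y-a)\,ds$$

is unbiased whenever either estimate is correct, whatever $F$ is.

## 3 Existence theory

We define two notions of robustness, treat a fixed chart, and then let the parametrization vary.

### 3.1 Definition of multiple robustness

A chart is **rate robust** if there are estimators $\hat\theta_n$ such that $\sqrt n(\hat\theta_n-\theta(P_n))$ is bounded in probability along every sequence of laws and pilots satisfying

$$\max_j\epsilon_j\to0,\qquad \sqrt n\,\epsilon_i\epsilon_j\to0\quad(i\ne j).\tag{2}$$

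The form of the estimators is unrestricted.

The second notion concerns exact unbiasedness and needs no smoothness. Write $e\sim e'$ when $e$ and $e'$ differ in at most one block. A **robust system with $K$ blocks** consists of:

- a product $(E,\nu)$ of $K$ arbitrary probability spaces $(E_j,\nu_j)$;
- a measurable map $\mu:E\to U$ whose law under $\nu$ is absolutely continuous;
- measurable maps $\beta:E\to\mathbb R$ and $\alpha:E\to\mathbb R^d$ such that

$$\beta(e')+\alpha(e')^\top\mu(e)=F(\mu(e))\qquad\text{whenever }e\sim e'.\tag{3}$$

Thus $\psi(y,e')=\beta(e')+\alpha(e')^\top y$ is unbiased if at most one block of the working value $e'$ is wrong. The map $\mu$ need not be injective. Restricting to affine $\psi$ loses nothing: if another function is unbiased for every law with mean $\mu(e)$, we can use the affine map $m\mapsto\int\psi(y,e')\,d\Pi_m(y)$.

Tolerating one wrong block is the weakest form of multiple robustness. Our impossibility results therefore also cover forms that tolerate several.

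### 3.2 A fixed parametrization

Let $\Delta(m,m')=F(m)-F(m')-\nabla F(m')^\top(m-m')$. The relevant condition on a chart is

$$\Delta(\mu(e),\mu(e'))=0\qquad\text{whenever }e\sim e'.\tag{4}$$

With $\hat m=\mu\circ\hat\eta$, the one-step estimator is the sample mean of $F(\hat m(X))+\nabla F(\hat m(X))^\top(Y-\hat m(X))$.

**Theorem 1.** *Let $\mu$ be a chart.*

1. *If (4) holds and $\mu$ is $C^2$ with bounded derivatives, the one-step estimator has root mean squared error at most $C(n^{-1/2}+\sum_{i<j}\epsilon_i\epsilon_j)$.*
2. *If (4) fails at $e,e'$ differing only in block $j$, there are $c,C,p_0>0$ with the following property. For every $n$, every $0<p<p_0$ and every estimator with pilot $\hat\eta\equiv e'$, some law $P$ satisfies*
$$P^n\big(|\hat\theta-\theta(P)|\ge cp\big)\ge1/3.$$
*For this law, either $\max_i\epsilon_i\le Cp$, or $\epsilon_j\le C\sqrt p$ and all other errors vanish.*

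Appendix B contains the proof, which uses the familiar mixture method for structure-agnostic lower bounds. Taking $p=n^{-1/3}$ shows that every rate robust chart satisfies (4). It remains to decide whether this functional equation has a solution $\mu$.

### 3.3 All parametrizations

A solution of (4) can be far from algebraic. Take $F(m)=m_1m_3+m_2m_4$, let $(m_1,m_2)$ be any diffeomorphic function of two scalar blocks, and let $(m_3,m_4)$ be the third block. Then (4) holds, although varying a single block can trace a transcendental curve. The next theorem shows that such freedom never produces additional targets.

We call $F$ **algebraic** if $Q(m,F(m))\equiv0$ for some nonzero real polynomial $Q$. A map is **Nash** if it is analytic and semialgebraic. A semialgebraic set has **complexity** at most $N$ if it is described by sign conditions on at most $N$ polynomials of degree at most $N$ in at most $N$ variables. Their real coefficients are unrestricted. The complexity of a map is that of its graph.

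**Theorem 2.** *There are computable functions $N(d,K)$ and $D(d)$ such that, under (A1) and (A2), the following are equivalent.*

- **(B1)** *Some chart with $K$ blocks is rate robust.*
- **(B2)** *There is a robust system with $K$ blocks.*
- **(B3)** *Some Nash chart with $K$ blocks and complexity at most $N(d,K)$ satisfies (4).*

*If they hold, then $F$ is algebraic, with $\deg Q\le D(d)$. For any system in (B2), the ranges of the charts in (B3) cover $\mu(e)$ for almost every $e$.*

Appendix C contains the proof. We call $F$ **$K$-robust** if these conditions hold. Let $\kappa(F)$ be the least such $K$, with $\kappa(F)=\infty$ if there is none. The notion is local, so $\kappa(F)=\infty$ excludes robustness even on arbitrarily small open subsets of $U$.

Conditions (B1) and (B2) range over infinite-dimensional collections, whereas (B3) has finitely many real unknowns. This yields a decision procedure.

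**Corollary 3.**

1. *Either $\kappa(F)\le d$ or $\kappa(F)=\infty$. The latter holds for every nonalgebraic $F$.*
2. *There is an algorithm that computes $\kappa(F)$ from semialgebraic descriptions of $U$ and $F$ with rational coefficients.*
3. *If $\kappa(F)=\infty$, every chart has a block $j$ with the following property. Whenever $r_n,s_n\to0$, $n^{1/4}r_n\to\infty$ and $n^{1/2}s_n\to\infty$, no estimator is uniformly $\sqrt n$-consistent over $\epsilon_j\le r_n$ and $\max_{i\ne j}\epsilon_i\le s_n$.*

This is proved in Appendix D. The bounds $N$ and $D$ from our argument are very large, and we make no claim of computational efficiency.

### 3.4 Number of nuisance functions

Additional blocks never help a transcendental target, but they do enlarge the class of algebraic ones.

**Proposition 4.** *At every point in the range of a chart in (B3), the numbers $n_+$ and $n_-$ of positive and negative eigenvalues of $\nabla^2F$ satisfy*

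$$n_++n_-\le K\min(n_+,n_-).\tag{5}$$

*For every $K\ge2$, the function $F_K(m)=(K-1)(m_1\cdots m_K)^{1/(K-1)}$ on a domain in the positive orthant has $\kappa(F_K)=K$.*

Appendix E contains the proof. In particular, the general problem does not reduce to two blocks, or to any other fixed number.

### 3.5 Reverse direction

Algebraicity alone is not sufficient, since $F(m)=m^2$ violates (5). It is, however, exactly the condition that multiple robustness imposes on linear submodels.

**Proposition 5.** *$F$ is algebraic if and only if, on some open set, $F(m)=\tilde F(m,0)$ for a function $\tilde F$ of more variables with $\kappa(\tilde F)<\infty$.*

Appendix F constructs $\tilde F$ explicitly. Its nuisance functions are variation independent in the enlarged model.

### 3.6 Estimating equations

Some parameters are defined by a restriction on the conditional law instead of an average. Fix a value of such a parameter, and let $\mathcal M$ be the set of conditional means compatible with it. A multiply robust estimating function must have mean zero when one block is wrong. Its dependence on the parameter may be arbitrary.

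**Proposition 6.** *Let $\mathcal M\subset\mathbb R^d$ be a connected analytic submanifold and $(E,\nu)$ a product of $K$ probability spaces. Let $\mu:E\to\mathcal M$, $\beta:E\to\mathbb R$ and $\alpha:E\to\mathbb R^d$ be measurable, with the following properties.*

- **(C1)** *The law of $\mu$ is absolutely continuous with respect to volume on $\mathcal M$.*
- **(C2)** *$\beta(e')+\alpha(e')^\top\mu(e)=0$ whenever $e\sim e'$.*
- **(C3)** *$\alpha\ne0$ on a set of positive measure.*

*Then a nonzero polynomial vanishes on $\mathcal M$.*

The proof is at the end of Appendix C. Assumption (C3) only excludes estimating functions whose mean carries no information.

## 4 Related works

One line of work describes robust classes with specified nuisance functions. Robins et al. (2008) and Chernozhukov et al. (2022) give classes of doubly robust moments. Rotnitzky et al. (2021) characterize parameters whose bias is exactly a weighted product of two errors. Ying (2024) studies the geometry of double robustness, and Molina et al. (2017) derive multiple robustness from likelihood factorizations. These works cover some parameters outside (1). Within (1), Theorem 2 also ranges over all parametrizations and all numbers of blocks.

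A second line proves lower bounds for estimators that use black-box pilots (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024, 2025). We adopt its formulation, and Theorem 1 is a result of the same type. The new ingredient in Corollary 3 is that changing the nuisance functions cannot remove the obstruction.

The closest geometric results are the classification of doubly ruled surfaces (Hilbert and Cohn-Vossen, 1952) and theorems on separately algebraic functions (Bochner and Martin, 1948; Sharipov and Sukhov, 1996). They start from straight or algebraic curves, which (4) does not supply. Replacing a solution of polynomial equations by an algebraic one is the theme of Artin (1969). Our elimination of variables by the sets of blocks they depend on resembles the use of independent systems in stability theory (Shelah, 1990). The version needed here is proved in Appendix A. The inertia count in (5) is of the kind used by Graham and Pollak (1971).

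## 5 Application to causal inference

Let the treatment $A$, mediator $S$ and outcome $Z$ be binary. Let $m$ describe the conditional law of the relevant variables given $X$, with all cell probabilities positive. Write $h_a=P(Z=1\mid A=a,X)$. Appendix G proves the three corollaries below.

### 5.1 Targets involving logarithms and exponentials

**Corollary 7.** *Each of the following has $\kappa(F)=\infty$:*

- *the average log risk ratio $\mathbb E\log(h_1/h_0)$;*
- *the average log odds ratio $\mathbb E[\operatorname{logit}h_1-\operatorname{logit}h_0]$;*
- *the conditional mutual information $I(A;Z\mid X)$;*
- *the entropy-regularized optimal policy value $\mathbb E\log(e^{h_0}+e^{h_1})$.*

The Hessian test (5) alone would not give this result. The Hessian of the log odds ratio is a form of signature $(2,2)$ restricted to a hyperplane, so it satisfies (5) with $K=3$ everywhere.

### 5.2 Partially linear probit model

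In the partially linear logistic model, double robustness is obtained by replacing the propensity score with $P(A=1\mid Z=0,X)$ (Chen, 2007; Tchetgen Tchetgen et al., 2010). No such change works for the probit link $\Phi$.

**Corollary 8.** *Fix $\vartheta\ne0$, and let $\mathcal M$ be defined by $\Phi^{-1}(h_1)-\Phi^{-1}(h_0)=\vartheta$. For every $K$, conditions (C1)–(C3) have no solution.*

### 5.3 Mediation analysis

The mediation functional is (1) with

$$F=\sum_{s=0}^1P(S=s\mid A=0,X)\,P(Z=1\mid A=1,S=s,X).$$

Tchetgen Tchetgen and Shpitser (2012) give an estimating function that is unbiased when any two of the propensity score, mediator law and outcome regression are correct. These three blocks are variation independent, so $\kappa(F)\le3$.

**Corollary 9.** *With a binary mediator, $\kappa(F)=3$.*

## 6 Conclusion

For targets of the form (1), local multiple robustness is equivalent to the solvability of an algebraic problem of bounded size. Transcendental targets are never multiply robust, and the algebraic ones form a strict hierarchy in the number of nuisance functions. The characterization is local and does not cover all functionals of infinite-dimensional conditional laws. Extending it to those functionals and finding the best degree bound remain open.

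## Appendix A. Useful lemmas

We use the following standard facts (Bochnak et al., 1998, Chapters 2 and 8; Basu et al., 2006, Chapters 5, 11 and 14).

- **(S1)** A set defined by a first-order formula over the reals is semialgebraic. Its complexity has a computable bound in terms of the size and degrees of the formula. Sentences with rational coefficients are decidable.
- **(S2)** Given a semialgebraic map and a semialgebraic set in $\mathbb R^k$, there is a nonzero polynomial $q$ of computably bounded degree such that, on each component of $\{q\ne0\}$, the map is Nash and membership in the set is constant. In particular, a semialgebraic null set lies in the zero set of such a polynomial.
- **(S3)** An analytic function on a connected open semialgebraic set is Nash exactly when it is algebraic. Derivatives and compositions of Nash maps are Nash.

We also use Sard's theorem, and the fact that a nonzero analytic function on a connected manifold has a null zero set.

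Let $(E,\nu)$ be a product of $K$ probability spaces. For $I\subset\{1,\dots,K\}$, an **$I$-function** is a measurable real function that depends only on $e_I=(e_j)_{j\in I}$.

**Lemma 10.** *Let $g=(g_1,\dots,g_r)$, where $g_i$ is an $I_i$-function. Suppose that $g$ takes values in a semialgebraic set $\Sigma$ on a set $W_0$ of positive measure. Then there are a set $W\subset W_0$ of positive measure, nonempty labels $J_1,\dots,J_k\subset\{1,\dots,K\}$, $J_l$-functions $\tau_l$, an open box $O\subset\mathbb R^k$ and a Nash map $G:O\to\Sigma$ such that:*

1. *$\tau(W)\subset O$ and $g=G\circ\tau$ on $W$;*
2. *$G_i$ depends only on the variables $t_l$ with $J_l\subset I_i$.*

*The complexity of $G$ has a computable bound in terms of $K$ and the complexity of $\Sigma$.*

*Proof.* Call $(W,\tau,G)$ a *representation* if $W\subset W_0$ has positive measure, each $\tau_l$ is a $J_l$-function with $J_l\ne\emptyset$, and $G:\mathbb R^k\to\mathbb R^r$ is a semialgebraic map satisfying property 2 and $g=G\circ\tau$ on $W$. Continuity is not required. For an initial representation, take as variables the $g_i$ with $I_i\ne\emptyset$. The other $g_i$ are constants.

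Given a representation, apply (S2) to $G$ and $G^{-1}(\Sigma)$, obtaining $q$. Suppose that $q\circ\tau\ne0$ on a subset of $W$ of positive measure. Countably many open boxes contained in $\{q\ne0\}$ cover that set, so one of them contains $\tau(e)$ for a set of $e\in W$ of positive measure. On this box, $G$ is Nash and takes values in $\Sigma$, and we stop. This case always occurs if $k=0$.

Otherwise $q\circ\tau=0$ almost everywhere on $W$, and we eliminate a variable as follows.

*Choosing the variable.* Replace $q$ by a nonzero polynomial of least degree for which $q\circ\tau$ vanishes on a set $W'\subset W$ of positive measure. Among the variables occurring in $q$, choose $t_l$ with the largest label size, and put $J=J_l$. The polynomial $\partial_lq$ is nonzero and has smaller degree. After removing a null set, we therefore have

$$q(\tau(e))=0,\qquad\partial_lq(\tau(e))\ne0\qquad(e\in W').\tag{6}$$

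*Freezing the other blocks.* Write $e=(a,b)$ with $a=e_J$, and let $w(a)$ be the measure of the section of $W'$ at $a$. For each $b_0$, define

$$W''=\{(a,b)\in W':(a,b_0)\in W'\}.$$

By Fubini's theorem, the average of $\nu(W'')$ over $b_0$ is $\int w(a)^2\,d\nu_J(a)>0$. Fix $b_0$ with $\nu(W'')>0$.

Consider a variable $t_s$ occurring in $q$. If $J_s\subset J$, then $\tau_s(a,b_0)=\tau_s(a,b)$. Otherwise $|J_s\cap J|<|J_s|\le|J|$. In that case, introduce a new variable for the $(J_s\cap J)$-function $(a,b)\mapsto\tau_s(a,b_0)$. If its label is empty, treat it as a real constant.

*Eliminating the variable.* Apply (6) at $(a,b_0)$. For $e\in W''$, it says that $\tau_l(e)$ is a root of a nonzero univariate polynomial. The coefficients are polynomials in other old and new variables, all with labels contained in $J$. On a subset of $W''$ of positive measure, $\tau_l(e)$ has a fixed position among the ordered real roots. The root in that position, set to zero where undefined, is a semialgebraic function of those variables.

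Substitute this function for $t_l$ in $G$. Property 2 is preserved, because $G_i$ can depend on $t_l$ only if $J\subset I_i$. We have obtained a new representation.

*Termination and complexity.* Let $k_s$ count the variables whose labels have size $s$. Each step removes one variable and adds only variables with strictly smaller labels. Thus $(k_K,\dots,k_1)$ decreases lexicographically, while its sum at most doubles.

The sequences of count vectors obeying these two rules form a finitely branching tree with no infinite path. By König's lemma the tree is finite, and its height can be computed by exploring it. This bounds the number of steps. At each step, (S2) bounds $\deg q$ and (S1) bounds the complexity of the new $G$. ∎

**Lemma 11.** *Let $x,\gamma:E\to\mathbb R^r$ and $\beta:E\to\mathbb R$ be measurable, with*

$$\beta(e')+\gamma(e')^\top x(e)=0\qquad(e\sim e').$$

*Suppose that $\gamma$ takes values in a semialgebraic set $T\subset\mathbb R^r\setminus\{0\}$ on a set $W_0$ of positive measure. Then there are $W\subset W_0$ of positive measure, an open box $O$ with $K$ blocks, a measurable map $\tau:W\to O$ and Nash maps $\tilde x,\tilde\beta,\tilde\gamma$ on $O$ such that:*

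1. *$x=\tilde x\circ\tau$ on $W$, and $\tilde\gamma(O)\subset T$;*
2. *$\tilde\beta(t')+\tilde\gamma(t')^\top\tilde x(t)=0$ whenever $t\sim t'$;*
3. *$\tilde\gamma^\top D\tilde x=0$, and a nonzero polynomial vanishes on $\tilde x(O)$.*

*The complexities and the degree have computable bounds in terms of $K$, $r$ and the complexity of $T$.*

*Proof.* Put $M=(1,x)$ and $\Psi=(\beta,\gamma)$, viewed as columns. Write $e_{-j}$ for all blocks except the $j$th, and define

$$C_j(e_{-j})=\int\frac{M(e)M(e)^\top}{\|M(e)\|^2}\,d\nu_j(e_j).$$

The hypothesis gives $C_j(e_{-j})\Psi(e)=0$. If $v\in\ker C_j(e_{-j})$, then $v^\top M(e)=0$ for almost every $e_j$. Applying this to a basis of the kernel and using Fubini's theorem shows that $M(e)\in\operatorname{range}C_j(e_{-j})$ almost everywhere. Hence, almost everywhere on $W_0$,

$$\gamma\in T,\qquad C_j=C_j^\top,\qquad C_j\Psi=0,\qquad M\in\operatorname{range}C_j\qquad(1\le j\le K).\tag{7}$$

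These conditions are semialgebraic. Apply Lemma 10, giving the entries of $C_j$ the index set $\{1,\dots,K\}\setminus\{j\}$, and the entries of $x,\beta,\gamma$ the full index set. We obtain Nash maps on a box $O$ that satisfy (7) everywhere. This proves property 1.

Assign each variable $t_l$ to block $\max J_l$. The matrix $\tilde C_j$ depends on no variable whose label contains $j$, so it does not depend on block $j$. If $t,t'$ differ only in that block, then $\tilde M(t)$ lies in the range and $\tilde\Psi(t')$ in the kernel of the same symmetric matrix. This proves property 2.

Differentiating property 2 in each coordinate of $t$ at $t=t'$ gives $\tilde\gamma^\top D\tilde x=0$. Since $\tilde\gamma\ne0$, every point is critical for $\tilde x$. Its image is therefore a semialgebraic null set, and (S2) gives the polynomial. ∎

A polynomial is **multi-affine** if it has degree at most one in each variable.

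**Lemma 12.** *Let $H$ be a multi-affine polynomial on $\mathbb R^k$ with invertible Hessian at $a^0$. Near $\nabla H(a^0)$, define its Legendre transform by $H^*(\nabla H(a))=a^\top\nabla H(a)-H(a)$. Then $H^*$ has a robust system with $k$ blocks.*

*Proof.* The map $\mu=\nabla H$ is an analytic diffeomorphism on a small box around $a^0$. Give the box its uniform measure and scalar blocks. If $a\sim a'$, then $H(a')=H(a)+\mu(a)^\top(a'-a)$. Thus $a'^\top\mu(a)-H(a')=H^*(\mu(a))$, which is (3). ∎

## Appendix B. Proof of Theorem 1

*Part 1.* Fix $e'$ and put $b(e)=\Delta(\mu(e),\mu(e'))$. The second derivatives of $b$ are bounded uniformly in $e'$. Let $e^{(j)}$ take its first $j$ blocks from $e$ and the rest from $e'$. Let $e^{[j]}$ take only block $j$ from $e$. By (4), $b(e^{[j]})=b(e')=0$, so

$$b(e)=\sum_{j=1}^K\Big[b(e^{(j)})-b(e^{(j-1)})-b(e^{[j]})+b(e')\Big].$$

The $j$th term is a double integral of cross-derivatives between block $j$ and the earlier blocks. Therefore

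$$|b(e)|\le C\sum_{i<j}\|e_i-e_i'\|\,\|e_j-e_j'\|.$$

The bias of the one-step estimator is $-\mathbb E\,\Delta(m_P(X),\hat m(X))$. By Cauchy–Schwarz, its absolute value is at most $C\sum_{i<j}\epsilon_i\epsilon_j$. The summands are bounded, so the variance is $O(1/n)$.

*Part 2.* Put $m_0=\mu(e')$, $m_1=\mu(e)$ and $c=|\Delta(m_1,m_0)|/4>0$. For small $p$, the point $m_p=(1-p)m_0+pm_1$ belongs to $V$. Let $P_0$ have conditional law $\Pi_{m_p}$ at every $x$. Since $\mu^{-1}$ is Lipschitz, all its nuisance errors are at most $Cp$.

Divide $[0,1]$ into $L$ equal cells. Independently in each cell, use $\Pi_{m_1}$ with probability $p$ and $\Pi_{m_0}$ otherwise. Call the resulting law $P_\omega$, and let $p_\omega$ be the fraction of cells using $\Pi_{m_1}$. Under $P_\omega$, we have $\epsilon_j=\|e_j-e_j'\|\sqrt{p_\omega}$, and the other errors vanish.

Taylor's theorem gives

$$(1-p)F(m_0)+pF(m_1)-F(m_p)=p\,\Delta(m_1,m_0)+O(p^2).$$

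Choose $p_0$ so that the absolute value is at least $3cp$ for $p<p_0$. Call $\omega$ good if $p_\omega\le2p$ and $|\theta(P_\omega)-\theta(P_0)|\ge2cp$. The probability of being good tends to one as $L\to\infty$.

Given covariates lying in distinct cells, the outcomes under the mixture are independent with law $(1-p)\Pi_{m_0}+p\Pi_{m_1}=\Pi_{m_p}$. Hence the mixture of the $P_\omega^n$ is within total variation distance $n^2/L$ of $P_0^n$.

If $P_0$ does not satisfy the claim, the event $|\hat\theta-\theta(P_0)|<cp$ has $P_0^n$-probability above $2/3$. For large $L$, it then has probability above $1/2$ under some good $P_\omega^n$. On this event, $|\hat\theta-\theta(P_\omega)|\ge cp$. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 6

*(B3) implies (B1).* Shrink the box so that the derivatives of the chart are bounded, and apply part 1 of Theorem 1.

*(B1) implies (B2).* If (4) failed, part 2 of Theorem 1 with $p=n^{-1/3}$ would give a sequence satisfying (2) along which the error is not $O_P(n^{-1/2})$. So (4) holds. Take $\nu$ uniform, $\alpha=\nabla F\circ\mu$ and $\beta=F\circ\mu-\alpha^\top\mu$. The law of $\mu$ is absolutely continuous because $\mu^{-1}$ is Lipschitz.

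*(B2) implies algebraicity.* Let $W_0$ be any set of positive measure. Apply Lemma 11 with

$$x=(\mu,F\circ\mu),\qquad\gamma=(\alpha,-1),\qquad T=\mathbb R^d\times\{-1\}.$$

It gives a nonzero polynomial $Q$ with $Q(\mu(e),F(\mu(e)))=0$ on $W$. By absolute continuity, the analytic function $Q(m,F(m))$ vanishes on a set of positive Lebesgue measure. It therefore vanishes on $U$.

*(B2) implies (B3).* Continue with the same maps, writing $\tilde x=(\tilde m,\tilde z)$ and $\tilde\gamma=(\tilde\alpha,-1)$. Lemma 11 gives

$$\tilde z(t)-\tilde z(t')=\tilde\alpha(t')^\top\big(\tilde m(t)-\tilde m(t')\big)\quad(t\sim t'),\qquad D\tilde z=\tilde\alpha^\top D\tilde m.\tag{8}$$

Let $O^*$ be the open set where $\tilde m\in U$ and $D\tilde m$ has rank $d$. The critical values of $\tilde m$ form a null set, and $\tilde m\circ\tau=\mu$ on $W$. Thus $\tau(e)\in O^*$ for almost every $e\in W$.

Each point of $O^*$ has a neighborhood $O'$ with analytic coordinates $(\tilde m,u)$ ranging over a product of balls, the first contained in $U$. By the second identity in (8), $\tilde z$ does not depend on $u$. Hence, on $O'$,

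$$\tilde z=F_0\circ\tilde m,\qquad\tilde\alpha=\nabla F_0\circ\tilde m$$

for an analytic function $F_0$ on the first ball.

Countably many such neighborhoods cover $O^*$. Choose one that contains $\tau(e)$ for a set of $e\in W$ of positive measure. For these $e$, we have $F_0(\mu(e))=F(\mu(e))$. Absolute continuity and analyticity give $F_0=F$ on the ball.

Fix one such $e$. Choose $d$ coordinates whose columns in $D\tilde m(\tau(e))$ are independent, and freeze the others at their values in $\tau(e)$. On a small box in the chosen coordinates, $\tilde m$ is a Nash chart whose range contains $\mu(e)$. Its blocks are inherited from $O$, and the first identity in (8) is (4). Its complexity has a computable bound $N(d,K)$. This proves (B3).

*Remaining assertions.* Let $U^*$ be the open union of the ranges of all charts in (B3). If $W_0=\{e:\mu(e)\notin U^*\}$ had positive measure, the preceding construction would give a contradiction.

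A chart has at most $d$ nonempty blocks. Deleting or adding empty blocks shows that (B2) holds with $K=d$. Applying Lemma 11 to this system bounds the degree of $Q$ in terms of $d$ alone. ∎

*Proof of Proposition 6.* Apply Lemma 11 with $x=\mu$, $\gamma=\alpha$, $T=\mathbb R^d\setminus\{0\}$ and $W_0=\{\alpha\ne0\}$. By (C1), the resulting polynomial vanishes on a subset of $\mathcal M$ of positive volume. By analyticity, it vanishes on $\mathcal M$. ∎

## Appendix D. Proof of Corollary 3

Part 1 was established in Appendix C.

For part 2, fix $K\le d$. Consider the statement that some semialgebraic map of complexity at most $N(d,K)$ is a $C^1$ diffeomorphism from a bounded open box onto an open subset of $U$, and satisfies (4) for some division into $K$ blocks. There are finitely many divisions and finitely many forms of description, each with finitely many real coefficients. Differentiability and $\nabla F$ are first-order definable. The statement is therefore a first-order sentence, which is decidable by (S1). It follows from (B3) and implies (B2), so it is equivalent to $K$-robustness. Testing $K=1,\dots,d$ computes $\kappa(F)$.

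For part 3, every chart violates (4) in some block $j$, since otherwise it would give a robust system. Apply part 2 of Theorem 1 with $p_n=\min(r_n^2/C^2,s_n/C)$. For large $n$, both alternatives obey the stated error bounds, while $\sqrt n\,p_n\to\infty$. ∎

## Appendix E. Proof of Proposition 4

Let $v$ be supported on block $j$. Expanding $\Delta(\mu(e+sv),\mu(e))=0$ to second order shows that the quadratic form $\nabla^2F(\mu(e))$ vanishes at $D\mu(e)v$. Thus $\mathbb R^d$ is a sum of $K$ subspaces on which this form vanishes. After taking the quotient by its kernel, each subspace has dimension at most $\min(n_+,n_-)$. This proves (5).

For $H(a)=a_1\cdots a_K$ on the positive orthant, the equations $m=\nabla H(a)$ read $m_j=H(a)/a_j$. They have a unique positive solution, with $\prod_jm_j=H(a)^{K-1}$. Hence $H^*(m)=(K-1)H(a)=F_K(m)$.

The Hessian of $H$ is congruent to $\mathbf 1\mathbf 1^\top-I$, so it has one positive and $K-1$ negative eigenvalues. The Hessian of $F_K$ is its inverse. Inequality (5) gives $\kappa(F_K)\ge K$, and Lemma 12 gives equality. ∎

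## Appendix F. Proof of Proposition 5

If $\tilde F$ exists, it is locally Nash by Theorem 2 and (S3). So is its restriction $F$, and the resulting polynomial identity extends to $U$ by analyticity.

Conversely, take $Q\ne0$ of least degree $r$ with $Q(m,F(m))=0$. It involves its last variable $z$. By minimality, there is $m^0$ with $\partial_zQ(m^0,F(m^0))\ne0$.

Introduce $v=(v^{(1)},\dots,v^{(r)})$, where $v^{(s)}=(x^{(s)},z^{(s)})\in\mathbb R^{d+1}$. In $Q$, replace the $k$th power of each variable by the product of its first $k$ copies. This gives a multi-affine polynomial $\tilde Q(v)$. Define

$$c(v)=\big(x^{(1)},\ \tilde Q(v),\ v^{(2)}-v^{(1)},\ \dots,\ v^{(r)}-v^{(1)}\big),\qquad H(\lambda,v)=\lambda^\top c(v)-z^{(1)}.$$

Let $v(m)$ consist of $r$ copies of $(m,F(m))$. For $m$ near $m^0$, the square matrix $Dc(v(m))$ is invertible. Indeed, a vector in its kernel has equal copies and zero $x$-part, and its $z$-part vanishes because $\partial_zQ\ne0$.

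The polynomial $H$ is multi-affine. At $v=v(m)$, its Hessian has the invertible form

$$\begin{pmatrix}0&Dc\\Dc^\top&*\end{pmatrix}.$$

Choose $\lambda(m)$ so that $\nabla_vH(\lambda(m),v(m))=0$. Then $\nabla H(\lambda(m),v(m))=(m,0)$, and

$$H^*(m,0)=\lambda(m)^\top c(v(m))-H(\lambda(m),v(m))=F(m).$$

By Lemma 12, $\tilde F=H^*$ has the required property. ∎

## Appendix G. Proofs for Section 5

*Corollary 7.* By Theorem 2 and (S3), it suffices to find a segment on which $F$ is not Nash. Fixing the propensity score and $h_0$ leaves $h_1$ as an affine coordinate. The first two targets then reduce to $\log h_1$ and $\operatorname{logit}h_1$, up to constants. The derivative of the fourth is $1/(1+e^{h_0-h_1})$. Along the tables $(t,1-t,1-t,t)/2$, the derivative of mutual information is $\operatorname{logit}t$. If any of these functions were Nash, the logarithm or exponential would be algebraic, which is false. ∎

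*Corollary 8.* Put $\varphi(h)=\Phi(\Phi^{-1}(h)+\vartheta)$. For $Y=(A,(1-A)Z,AZ)$,

$$\mathcal M=\{(\pi,(1-\pi)h,\pi\varphi(h)):0<\pi,h<1\}.$$

Suppose that a nonzero polynomial $Q$ vanishes on $\mathcal M$. Fixing $\pi$ with $Q(\pi,\cdot,\cdot)\not\equiv0$ shows that $\varphi$ is algebraic, and hence so is $\varphi'$. Its Puiseux expansion gives $\log\varphi'(h)=r\log h+O(1)$ as $h\downarrow0$, for some rational $r$. However,

$$\log\varphi'(h)=-\vartheta\,\Phi^{-1}(h)-\vartheta^2/2$$

is asymptotic to $\vartheta\sqrt{2\log(1/h)}$. It is unbounded and is $o(|\log h|)$, a contradiction. Proposition 6 now gives the result. ∎

*Corollary 9.* Conditionally on $X$, let $a_s$, $b_s$ and $c_s$ be the probabilities of $\{A=0,S=s\}$, $\{A=1,S=s\}$ and $\{A=1,S=s,Z=1\}$. Then

$$F=\omega_0c_0+\omega_1c_1,\qquad\omega_s=\frac{a_s}{(a_0+a_1)b_s},\qquad a_0+a_1+b_0+b_1=1.$$

Thus $F$ depends on five affine coordinates. In these coordinates its Hessian is

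$$\begin{pmatrix}0&D\omega\\D\omega^\top&B\end{pmatrix},\qquad B=c_0\nabla^2\omega_0+c_1\nabla^2\omega_1.$$

At $(a_0,a_1,b_0,b_1)=(1/4,1/4,1/8,3/8)$, a tangent vector lies in $\ker D\omega$ exactly when $\dot a_0-\dot a_1=4\dot b_0=-\tfrac43\dot b_1$. So $D\omega$ has rank two, and its kernel is spanned by $v=(3,-1,1,-3)/4$. Along this direction,

$$\omega_0(t)=\frac{4(1+3t)}{1+3t+2t^2},\qquad\omega_1(t)=\frac{4(1-t)}{3(1-t-2t^2)}.$$

Hence $v^\top Bv=16(c_1/3-c_0)$, which is nonzero if $c_1\ne3c_0$.

A vector in the kernel of the Hessian has the form $(y,sv)$ with $D\omega^\top y+sBv=0$. Multiplying by $v^\top$ gives $s=0$, and then $y=0$. The Hessian therefore has rank five at this point, and by analyticity on a dense open set. There $\min(n_+,n_-)\le2$, so (5) requires $K\ge3$. ∎
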